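# LEARNING AUTOMATA ERGODIC IN THE MEAN: THE EXACT ASYMPTOTIC TRADE-OFF BETWEEN SPEED AND ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning automata with arbitrary memory which choose among a fixed number of actions and receive binary responses. The forgetting time of an automaton is the distance between two trajectories of its mean action probabilities, summed over time and maximized over the initial states. For the two action schemes possessing Ergodicity of the Mean (EM) it is the reciprocal of the spectral gap.

We determine how accurate an ε-optimal family of automata can be if its forgetting time is at most $T$ in every environment and $T\to\infty$. Suppose that the penalty probabilities lie in $(0,1)$ and that the least of them, $c_*$, belongs to one action only. Then an inferior action $i$ has limiting probability at least $(1-o(1))/(T\,L(c_i,c_*))$, where $L$ is Lorden's number from sequential analysis. One family of finite automata attains this bound in all such environments. This is a steady state counterpart of the Lai–Robbins theorem. It contains no logarithm, and the Kullback–Leibler number is replaced by a strictly smaller one.

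It is also shown that only the mean can forget so quickly. For any family which attains the bound in all these environments, the mixing time of the internal state is of larger order than $T$ in a dense set of environments.

**Index Terms:** Ergodic Learning Automata, Ergodicity of the Mean, Rate of Convergence, Bandit Problems, Sequential Tests.

## I. INTRODUCTION

A learning automaton repeatedly chooses an action, is rewarded or penalized, and tries to settle on the action which is penalized least often [2]. If the environment can change, the automaton must also be able to forget. This is the reason for studying ergodic schemes, whose limiting behaviour does not depend on where they start. The two aims conflict, since an automaton can notice that a discarded action has improved only by continuing to try it.

Thathachar and Oommen [1] singled out schemes whose speed can be read off exactly. They call a scheme Ergodic in the Mean (EM) if its mean action probabilities are the state probabilities of an ergodic Markov chain. In their two action family a single parameter $d$ fixes the rate of convergence, and they ask for the best limiting behaviour at a given rate. They could improve only the variance, because the limiting probability of the first action is always $c_2/(c_1+c_2)$. Outside this family, ergodic schemes can be made nearly optimal by slowing them down [3]. We ask how much accuracy a given speed allows when no restriction is placed on the scheme.

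Let $\bar p(n;x,c)$ be the mean action probability vector at step $n$, for initial state $x$ and penalty probabilities $c$. Let $\|\cdot\|$ denote total variation distance.

**Definition I:** The *forgetting time* of an automaton in the environment $c$ is
$$\tau(c)=\sup_{x,y}\ \sum_{n\ge0}\|\bar p(n;x,c)-\bar p(n;y,c)\|.$$
The automaton is *ergodic in the mean in the wide sense* in $c$ if $\tau(c)<\infty$.

**Remark:** For the EM schemes of [1], differences of means are multiplied at each step by $\lambda=1-(1-d)(c_1+c_2)$, so that $\tau=1/(1-|\lambda|)$. The definition thus extends their measure of speed to all automata. Like theirs, it concerns only the mean and covers every initial state.

Finite forgetting time implies that the mean has a limit $\pi(c)$. Our main result concerns ε-optimal families with $\tau\le T$ in every environment, and environments in $(0,1)^R$ with a unique best action. The least achievable limiting probability of an inferior action $i$ is
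$$\pi_i(c)=\frac{1+o(1)}{T\,L(c_i,c_*)}\qquad(T\to\infty),\tag{1}$$
where $c_*=\min_jc_j$ and $L$ is given by (3) below. The lower bound comes from an inequality valid for every $T\geq 1$ (Theorem I). One family attains it in all these environments at once (Theorem II). No such family can have a state which mixes in time $O(T)$ in all of them (Theorem III). Asking for ergodicity of the mean only, as was proposed in [1], is therefore what makes a uniformly best family possible.

The nearest results are in the literature on bandit problems. Lai and Robbins [4] found the exact cost of learning when nothing need be forgotten. Restarting their rule every $T$ steps uses action $i$ with frequency about $\log T/(T\,I(c_i,c_*))$, where $I$ is the Kullback–Leibler number. Garivier and Moulines [5] bound this frequency by $O(\log T/T)$ for a sliding window of length $T$. They also prove, in a finite horizon formulation, a lower bound corresponding to the order $1/T$. Later work on switching environments, such as [6,7], determines the order of the regret up to logarithmic factors. To our knowledge no exact law such as (1) was known.

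Several of our tools are borrowed. The number $L$ and its connection with one-sided tests are due to Lorden [8]. The worst case over initial states parallels his criterion for change detection [9]. In Lemma II we weight a worst case delay by a version of Page's cumulative sum statistic [10], an idea of Moustakides [11]. Sequential tests separated by idle periods are used by Banerjee and Veeravalli [12] to detect a change between known distributions. Randomly timed checks of discarded actions are used in [6].

We first fix the terminology and collect the properties of $L$. Section II gives the lower bound and Section III the automata which attain it. Section IV compares ergodicity of the mean with ergodicity of the state.

### I.1 Fundamentals

The actions are $1,\dots,R$, with $R\ge2$ fixed. An automaton has an arbitrary measurable state space. In state $x_n$ it draws an action $a(n)$ from a probability vector $p(x_n)$. It receives a response $b(n)\in\{0,1\}$, which equals $1$ (a penalty) with conditional probability $c_{a(n)}$. It then draws $x_{n+1}$ from a distribution determined by $x_n$, $a(n)$ and $b(n)$. These rules depend neither on $n$ nor on $c$. Fixed structure, variable structure and estimator schemes are all of this form.

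Write $S_c$ for the transition kernel of the state, so that $\bar p(n;x,c)=S_c^np(x)$. Since $\bar p(n+k;x,c)$ is an average of the vectors $\bar p(n;y,c)$,
$$\sum_n\|\bar p(n+k;x,c)-\bar p(n;x,c)\|\le\tau(c).$$
Suppose $\tau(c)<\infty$. The case $k=1$ shows that the mean has a limit $\pi(c)$, which by Definition I does not depend on $x$. Letting $k\to\infty$ gives
$$\sum_{n\ge0}\|\bar p(n;x,c)-\pi(c)\|\le\tau(c).\tag{2}$$
The limiting expected penalty is $M(c)=\sum_i\pi_i(c)c_i$. By (2), the expected total penalty in $n$ steps from any state is at most $nM(c)+\tau(c)$. Thus $\tau$ also bounds the extra cost of a change of environment.

An environment is *regular* if $c\in(0,1)^R$ and only one action has penalty probability $c_*$. The other actions are then called *inferior*. A family of automata indexed by $T$ is *ε-optimal* if, in every regular environment, the limiting probability of the best action tends to $1$ as $T\to\infty$.

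### I.2 One-Sided Tests and the Number L

Let $0<v<u<1$. Let $P_u$ and $P_v$ be the laws of independent responses $b_1,b_2,\dots$ with penalty probabilities $u$ and $v$. Put
$$\ell(1)=\frac vu,\qquad \ell(0)=\frac{1-v}{1-u},\qquad \Lambda_k=\ell(b_1)\cdots\ell(b_k),\qquad\Lambda_0=1.$$
A *test* is a stopping time $N$ of the responses with values in $\{1,2,\dots,\infty\}$. The *ladder test* is $N_*=\inf\{k\ge1:\Lambda_k\le1\}$. Define
$$L(u,v)=\exp\Big\{-\sum_{k\ge1}\frac1k\sum_{w\in\{0,1\}^k}\min\big(P_u(w),P_v(w)\big)\Big\},\tag{3}$$
$$B=\sqrt{uv}+\sqrt{(1-u)(1-v)},\qquad I(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$
The next lemma is known in substance [8].

**Lemma I**

(a) $P_u(\Lambda_k>1)\le B^k$. The function $L$ is continuous, and $(u-v)^2/2\le1-B\le L\le1$.

(b) $P_v(N_*=\infty)=L\,E_uN_*$, and $E_uN_*<\infty$.

(c) Every test satisfies $P_v(N=\infty)\le L\,E_uN$.

(d) $L(u,v)<I(u,v)$.

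**Proof:** The inner sum in (3) equals $P_u(\Lambda_k>1)+P_v(\Lambda_k\le1)$. It is at most $\sum_w\sqrt{P_u(w)P_v(w)}=B^k$. Hence the series converges locally uniformly and $L\ge1-B$. Also $(u-v)^2\le1-B^2\le2(1-B)$. This proves (a).

The Sparre Andersen identity [13, XII.7] states that, under either law and for $0\le s<1$,
$$1-E\,s^{N_*}=\exp\Big\{-\sum_k\frac{s^k}{k}P(\Lambda_k\le1)\Big\}.$$
Let $s\uparrow1$, in the case of $P_u$ after dividing by $1-s$. We obtain
$$P_v(N_*=\infty)=\exp\Big\{-\sum_k\frac{P_v(\Lambda_k\le1)}k\Big\},\qquad E_uN_*=\exp\Big\{\sum_k\frac{P_u(\Lambda_k>1)}k\Big\}.$$
This proves (b).

For (c) we may assume $E_uN<\infty$. Apply $N$ repeatedly, and let $Y_n$ be the likelihood ratio of the unfinished repetition after $n$ responses. If $r_j$ is the $P_u$-probability that a repetition starts just after $j$ responses, then
$$E_uY_n=\sum_{k=0}^nr_{n-k}P_v(N>k).$$
By the elementary renewal theorem, $E_uY_n/n\to P_v(N=\infty)/E_uN$. Now $Y_n\le\Lambda_n/\min_{k\le n}\Lambda_k$, with equality when $N=N_*$. Hence (c) follows from (b).

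Finally, Wald's identity gives
$$I\,E_uN_*=E_u[-\log\Lambda_{N_*}]>E_u[1-\Lambda_{N_*}]=P_v(N_*=\infty),$$
which proves (d). ∎

When $u=1-v$, the sequence $\log\Lambda_k$ is a multiple of a simple random walk. Then $P_v(N_*=\infty)=u-v$ and $E_uN_*=u/(u-v)$, so that $L=(u-v)^2/u$.

## II. A LIMIT ON THE ACCURACY OF ERGODIC AUTOMATA

In this section $c$ and $c'$ agree except that $c_i=u$ and $c'_i=v$, where $0<v<u<1$. We assume that $\tau(c)<\infty$ and $\tau(c')\le T$, where $T\ge1$.

Let $N$ be a test with $E_uN<\infty$ and with $\Lambda_N\le1$ whenever $N<\infty$. Let $K\ge1$ be an integer such that $\Lambda_K\ge1$ whenever $N>K$. Operate the automaton in $c$ from any state. Cut the sequence of responses to action $i$ into *runs* by applying $N\wedge K$ repeatedly. The runs belong to the analysis, and the automaton need not be aware of them.

Let $Z_n$ be the likelihood ratio of the unfinished run just before step $n$, with $Z_n=1$ if there is none. Put
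$$\bar Z=\limsup_{n\to\infty}\frac1n\sum_{t<n}EZ_t.$$

**Lemma II**
$$\pi_i(c')\,\bar Z\ \le\ \pi_i(c)\,\frac{K+T\,P_v(N=\infty)}{E_u(N\wedge K)}.$$

**Proof:** By (2), the function $h(x)=\sum_n[\pi_i(c')-\bar p_i(n;x,c')]$ is well defined and bounded. By Definition I its oscillation is at most $T$. Hence $g=h-\inf h$ satisfies
$$0\le g\le T,\qquad S_{c'}g\le g+p_i-\pi_i(c'),\tag{4}$$
the second relation being in fact an equality.

Put $\ell_t=\ell(b(t))$ if $a(t)=i$, and $\ell_t=1$ otherwise. Weighting by $\ell_t$ turns a step in $c$ into a step in $c'$, so
$$E[\ell_t\,g(x_{t+1})\mid\text{history before step }t]=S_{c'}g(x_t).$$
Put $D_t=(1-Z_t\ell_t)^+$ if a run ends at step $t$, and $D_t=0$ otherwise. Then $Z_{t+1}\le Z_t\ell_t+D_t$. By (4),
$$E[Z_{t+1}g(x_{t+1})]\le E[Z_tg(x_t)]+E[Z_t1_{\{a(t)=i\}}]-\pi_i(c')EZ_t+T\,ED_t.$$
Summing over $t<n$ gives
$$\pi_i(c')\sum_{t<n}EZ_t\le T+E\sum_{t<n}Z_t1_{\{a(t)=i\}}+T\,E\sum_{t<n}D_t.\tag{5}$$

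We may suppose that the responses to action $i$ are read from a list drawn in advance. The runs are then independent and identically distributed. Whether a given run is begun before step $n$ depends only on the earlier runs and on randomness independent of the list. Wald's identity therefore applies to the number $J_n$ of runs begun before step $n$.

A complete run contributes $\sum_{k<N\wedge K}\Lambda_k$ to the first sum on the right of (5). The mean of this is $\sum_{k<K}P_v(N>k)\le K$. Its mean contribution to the second sum is
$$E_u[1-\Lambda_N;\,N\le K]\le E_u[1-\Lambda_N]=P_v(N=\infty).$$
Thus the right side of (5) is at most $T+(K+T\,P_v(N=\infty))\,EJ_n$.

If $U_n$ is the number of uses of action $i$ before step $n$, then
$$EJ_n\cdot E_u(N\wedge K)\le EU_n+K.\tag{6}$$
Since $EU_n/n\to\pi_i(c)$, the lemma follows on dividing by $n$. ∎

**Theorem I**

Under the assumptions made on $c$, $c'$ and $T$ above, every automaton satisfies
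$$\pi_i(c)\ \ge\ \frac{\pi_i(c')}{T\,L(u,v)+2(2+\log T)/(u-v)^2}.$$

**Proof:** Take $N=N_*$ in Lemma II. Then $Z_n\ge1$, so $\bar Z\ge1$. By Lemma I(a),
$$E_uN_*-E_u(N_*\wedge K)=\sum_{k\ge K}P_u(N_*>k)\le\frac{B^K}{1-B}.$$
Using Lemma I(b), $L\le1$ and $E_u(N_*\wedge K)\ge1$, we get
$$\pi_i(c')\le\pi_i(c)\Big[K+TL+\frac{TB^K}{1-B}\Big].$$
Choose $K=1+\lfloor(\log T)/(1-B)\rfloor$. Then $TB^K\le1$, and the bracket is at most $TL+(2+\log T)/(1-B)$. The theorem follows from $1-B\ge(u-v)^2/2$. ∎

**Corollary I**

Suppose that an ε-optimal family has $\tau\le T$ in every regular environment. Then for every regular $c$ and every inferior action $i$,
$$\liminf_{T\to\infty}T\pi_i(c)\ge\frac1{L(c_i,c_*)}.$$

**Proof:** Take $0<v<c_*$. Action $i$ is then the unique best action in $c'$, so $\pi_i(c')\to1$. Theorem I gives the lower bound $1/L(c_i,v)$. Now let $v\uparrow c_*$. ∎

**Remark:** The corollary does not depend on the precise form of Definition I. Suppose only that, in $c'$ and from every state,
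$$\sum_{t<n}\big(1-\bar p_i(t;x,c')\big)\le T+\epsilon n\quad\text{for all }n,\tag{7}$$
where $0<\epsilon=\epsilon_T\to0$. Put $\alpha=1-\sqrt\epsilon/T$ and $g(x)=\sum_t\alpha^t(1-\bar p_i(t;x,c'))$. Summation by parts gives $0\le g\le T(1+\sqrt\epsilon)$. The identity $\alpha S_{c'}g=g-1+p_i$ then gives
$$S_{c'}g\le g+p_i-(1-\sqrt\epsilon-\epsilon).$$
These bounds can replace (4), and the same asymptotic conclusion follows. For an ε-optimal family, (7) holds with $T+1$ in place of $T$ if either $\sum_n\|\bar p-\pi\|\le T$ or $\|\bar p-\pi\|\le e^{-n/T}+o(1)$, uniformly in the initial state and in $n$.

## III. AUTOMATA WHICH ATTAIN THE LIMIT

The automata of this section use one action almost all the time, and apply ladder tests to the others at random moments. A ladder test must be tuned to the penalty probability of the action tested. The tuning is refreshed so seldom that its cost is negligible.

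### III.1 The Scheme

For large $T$ put
$$s=\lceil\log T\rceil,\quad\delta=\frac1s,\quad m=s^4,\quad W=2Rm,\quad G=\lceil\sqrt T\rceil,\quad\sigma=\frac{G}{Ts^5}.$$

The automaton stores an estimate $\hat c\in\{0,1/m,\dots,1\}^R$. The *leader* is the first action $j$ which minimizes $\hat c_j$. The estimate is *clear* if $\hat c_k\ge\hat c_j+7\delta$ for all $k\ne j$. For a clear estimate put
$$v=\hat c_j+5\delta,\qquad u_k=\hat c_k-\delta\quad(k\ne j),$$
so that $0<v<v+\delta\le u_k<1$. Let $N_k$ be the ladder test for $(u_k,v)$, and put
$$\beta_k=P_v(N_k=\infty),\qquad q_k=\frac{G}{T\beta_k}.$$
Lemma I gives $\beta_k\ge\delta^2/2$, so $q_k\le1$ for large $T$.

After each step a bell rings with probability $1/G$, independently of everything else. The bells divide time into *rounds*. In each round the automaton carries out the following instructions until the bell stops it.

1. Use the leader $m$ times. Raise an alarm if its observed penalty frequency differs from $\hat c_j$ by more than $2\delta$, or if $\hat c$ is not clear.
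2. If $\hat c$ is clear, then for each $k\ne j$, independently with probability $q_k$, use action $k$ for $N_k\wedge m$ steps. Raise an alarm if $N_k>m$.
3. Raise an alarm with probability $\sigma$.
4. If there has been an alarm, make a *survey*: use every action $m$ times and record its penalty frequency.
5. Use the leader for the rest of the round.

Instructions 1–4 take at most $W$ steps. A round is *full* if it lasts at least $W$ steps. At the end of a full round in which a survey was made, the survey replaces $\hat c$. In all other cases $\hat c$ is kept. Everything else is erased at the bell. No counter need exceed $W$, so the automaton is finite.

### III.2 Speed and Accuracy of the Scheme

**Theorem II**

For all sufficiently large $T$ there is a finite automaton with $\tau(c)\le T$ for every $c\in[0,1]^R$. These automata can be chosen so that, for every regular $c$ and every inferior action $i$,
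$$\lim_{T\to\infty}T\pi_i(c)=\frac1{L(c_i,c_*)}.$$
Consequently
$$\lim_{T\to\infty}T\,\big(M(c)-c_*\big)=\sum_{i:\,c_i>c_*}\frac{c_i-c_*}{L(c_i,c_*)}.$$

**Proof:** We show that the scheme above has $\sup_c\tau(c)\le(1+o(1))T$, and that $\limsup T\pi_i(c)\le1/L(c_i,c_*)$. Running it with a suitable parameter $(1-o(1))T$ then gives $\tau\le T$ and the same upper limit. The resulting family is ε-optimal, so Corollary I supplies the matching lower limit.

Call an estimate *accurate* if each coordinate is within $\delta$ of the true value. By Hoeffding's inequality, a survey is inaccurate with probability at most $\eta=2Re^{-2s^2}$. Both $\eta$ and $e^{-s^2/2}$ tend to zero faster than any power of $1/T$.

Over a full round the estimate moves according to the kernel
$$Q(\hat c,\cdot)=(1-A(\hat c))\,\delta_{\hat c}+A(\hat c)\,\nu.$$
Here $\delta_{\hat c}$ is a point mass, $\nu$ is the law of a survey, and $A(\hat c)\ge\sigma$ is the probability of an alarm. After any number of transitions, the probability that the current estimate came from an inaccurate survey made during those transitions is at most
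$$\sum_{t\ge0}\eta(1-\sigma)^t=\eta/\sigma.\tag{8}$$
We shall also use the fact that $N_k$ cannot increase when a reward is changed to a penalty.

*Step 1: a leader with a close rival is challenged.* We claim that
$$A(\hat c)\ge G/T\quad\text{if }c_k\le c_j+2\delta\text{ for some }k\ne j,\tag{9}$$
where $j$ is the leader of $\hat c$.

If $\hat c$ is not clear, then $A=1$. If $|c_j-\hat c_j|>3\delta$, instruction 1 raises an alarm with probability at least $1-\eta$. In the remaining case $c_k\le\hat c_j+5\delta=v$. By monotonicity, instruction 2 then raises an alarm with probability at least
$$q_kP_{c_k}(N_k>m)\ge q_k\beta_k=G/T.$$

*Step 2: the leader is forgotten quickly.* Let $d_t$ be the largest distance between the laws of the estimate after $t$ transitions of $Q$, started from two different estimates. Let $e_t$ be the same quantity for the laws of the leader. Since $Q\ge\sigma\nu$, we have $e_t\le d_t\le(1-\sigma)^t$. We claim that in every environment
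$$e_t\le(1-G/T)^t+\eta/\sigma.\tag{10}$$

Suppose first that the two smallest penalty probabilities differ by at most $2\delta$. Then (9) applies to every estimate. Hence $Q\ge(G/T)\nu$, and (10) follows.

Otherwise every accurate survey makes the best action the leader, and (9) applies to every estimate with a different leader. The leader can then be wrong after $t$ transitions in only two ways. Either a wrong initial leader has met no alarm, or the current estimate came from an inaccurate survey. By (8), the total probability is at most the right side of (10). From every start, the best action is therefore the leader with at least the complementary probability, and (10) follows again.

Use (10) for $t\le T^2$ and the bound $(1-\sigma)^t$ for larger $t$. Since $\sigma\ge1/T$ for large $T$, we obtain, uniformly in $c$,
$$\sum_te_t\le T/G+o(1),\qquad\sum_td_t\le1/\sigma.$$

*Step 3: the forgetting time.* Start from two states and condition on a common sequence of bells. The steps up to the first bell contribute at most $G$ in expectation to the sum in Definition I.

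Consider a later step, preceded by exactly $t$ full rounds since the first bell. If it is among the first $W$ steps of its round, the conditional laws of the action differ by at most $d_t$. Otherwise the action is the leader, and they differ by at most $e_t$.

A round is full with probability $f=(1-1/G)^{W-1}$, which tends to $1$. Each value of $t$ therefore lasts $1/f$ rounds and $G/f$ steps on average. Averaging over the bells gives
$$\tau(c)\le G+\frac Gf\sum_te_t+\frac Wf\sum_td_t\le G+\frac{T+o(G)}f+\frac{2Rs^9T}{fG}=(1+o(1))T,$$
uniformly in $c$.

*Step 4: the limiting probabilities.* Fix a regular $c$ and an inferior action $i$. The estimates at the beginnings of rounds form a Markov chain with kernel $(1-f)\,\mathrm{Id}+fQ$. Its stationary law is that of $Q$. By the renewal reward theorem, $G\pi_i(c)$ is the expected number of uses of action $i$ in a round begun from this law. By (8), inaccurate estimates contribute at most $G\eta/\sigma=o(G/T)$.

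Let $\hat c$ be accurate and $T$ large. Then $\hat c$ is clear, its leader is the best action, and
$$c_k-2\delta\le u_k\le c_k,\qquad|v-c_*|\le6\delta.$$
By monotonicity and Lemma I(a),
$$P_{c_k}(N_k>m)\le P_{u_k}(N_k>m)\le e^{-m\delta^2/2}=e^{-s^2/2}.$$
Hence $A(\hat c)\le\sigma+\eta+Re^{-s^2/2}$. The expected number of uses of action $i$ in a survey is thus at most $mA(\hat c)=o(G/T)$.

By monotonicity and Lemma I(b), the expected number of its uses in instruction 2 is at most
$$q_iE_{c_i}N_i\le q_iE_{u_i}N_i=\frac{G}{T\,L(u_i,v)}.$$
An early bell can only reduce these numbers. Since $L$ is continuous, $\limsup T\pi_i(c)\le1/L(c_i,c_*)$. ∎

**Remarks:**

(1) The scheme also satisfies $\|\bar p(n;x,c)-\pi(c)\|\le e^{-n/T}+o(1)$, uniformly in $n$, $x$ and $c$. To see this, fix $\epsilon>0$ and let $n\ge\epsilon T$. With probability $1-o(1)$, step $n$ is not among the first $W$ steps of its round and is preceded by $(1+o(1))n/G$ full rounds. Now apply (10). For $n<\epsilon T$ the bound holds trivially with error $\epsilon$. By the remark after Corollary I, the law (1) is therefore unchanged if speed is measured by this exponential rate, or by the sum in (2).

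(2) The environment $(0.2,0.8)$ is used in the simulations of [1]. There every EM scheme of [1] chooses the worse action with limiting probability $0.2$, however slowly it converges. Here $L=0.45$, so the optimum is asymptotic to $20/(9T)$. Using the Kullback–Leibler number would predict about $1.20/T$, which is unattainable.

## IV. ERGODICITY OF THE MEAN AND ERGODICITY OF THE STATE

In the scheme of Section III the stored estimate typically survives much longer than $T$, although the mean forgets in time $T$. We now show that a long memory of this kind is unavoidable.

Call a family *efficient* if, in every regular environment, $\tau\le T$ and (1) holds for every inferior action. The mixing time of the state is
$$t_T(c)=\inf\Big\{n:\ \sup_{x,y}\|S_c^n(x,\cdot)-S_c^n(y,\cdot)\|\le\tfrac12\Big\}.$$
Call a regular environment *commensurate* if, for some inferior action $i$, the number
$$\frac{\log(c_i/c_*)}{\log\big((1-c_*)/(1-c_i)\big)}$$
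is rational. This ratio is a nonconstant analytic function of $c_i$, so commensurate environments are dense. The environment $(0.2,0.8)$ is one of them.

**Theorem III**

For every efficient family and every commensurate environment $c^0$, we have $t_T(c^0)/T\to\infty$.

**Proof:** The idea is that efficiency forces the automaton to behave differently on the two sides of $c^0$, whereas fast mixing makes its behaviour continuous there.

Suppose that $t_T(c^0)\le CT$ along a sequence $T\to\infty$. All limits in $T$ are taken along this sequence. Let $i$ be the action in the definition of commensurability, and put $u_0=c_i^0$ and $v_0=c_*^0$. Write $c^u$ for $c^0$ with its $i$th coordinate replaced by $u$.

Below, $u$ is near $u_0$, and $v<v_0$ is near $v_0$. Lemma II is applied with $c=c^u$ and $c'=c^v$. By efficiency,
$$T\pi_i(c^u)\to1/L(u,v_0),\qquad\pi_i(c^v)\to1.$$

By hypothesis there is a word $w$, consisting of some zeros followed by some ones, with $P_{v_0}(w)=P_{u_0}(w)$. Let $r$ be its length and put $z=z(u,v)=P_v(w)/P_u(w)$. As a function of $u$, the probability $P_u(w)$ first increases strictly and then decreases strictly. Hence $z(u,v_0)-1$ has the sign of $u-u_0$. Every nonempty proper prefix of $w$ has likelihood ratio greater than $1$ at $(u_0,v_0)$, and so also nearby.

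Fix an initial state for each automaton. Let $H_n$ be the event that the last $r$ responses to action $i$ before step $n$ spell $w$. In the environment $c^u$, put
$$\phi_T(u)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr[H_t].$$

We need one preliminary bound. The probability that action $i$ is not used in $n$ steps is the same in $c^u$ as in $c^v$. Applying (2) in $c^v$ gives, from every state,
$$\Pr[\text{action }i\text{ is not used in }n\text{ steps}]\le1-\pi_i(c^v)+T/n.\tag{11}$$
For large $T$ and $n=\lceil4T\rceil$ this is at most $1/2$. The expected wait for the next use of action $i$ is therefore at most $10T$ from every state.

*Step 1: if $u>u_0$, then $\phi_T(u)\to0$.* Take $v$ so close to $v_0$ that $z>1$, and use $N=N_*$ in Lemma II. We always have $Z_n\ge1$. All nonempty prefixes of $w$ have likelihood ratio greater than $1$. Hence $Z_n\ge z$ on $H_n$, unless one of the last $r$ responses ended a run for which $N_*>K$.

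Each such run affects at most $10rT$ steps in expectation. By Wald's identity and (6),
$$\bar Z\ge1+(z-1)\big[\phi_T(u)-10rT\,\pi_i(c^u)\,P_u(N_*>K)\big].$$
Insert this in Lemma II, and let first $T\to\infty$ and then $K\to\infty$. We obtain
$$1+(z-1)\limsup_T\phi_T(u)\le\frac{L(u,v)}{L(u,v_0)}.$$
As $v\uparrow v_0$ the right side tends to $1$, while $z\to z(u,v_0)>1$. This proves the assertion.

*Step 2: if $u<u_0$, then $\liminf_T\phi_T(u)\ge\theta$, where $\theta=P_{u_0}(w)L(u_0,v_0)/4$.* Take $v$ so close to $v_0$ that $z<1$. Use the test
$$N'=\inf\{k\ge1:\ \Lambda_k\le1\text{ and }b_1\cdots b_k\ne w\}.$$
It agrees with $N_*$ unless the responses begin with $w$. In that case $N_*=r$ and $N'=r+N''$, where $N''$ is a test on the later responses. Since $z<1$, we have $1\le E_uN''\le E_uN_*$.

Write $L=L(u,v)$. Lemma I(b) and (c) give
$$E_uN'=E_uN_*+P_u(w)E_uN'',$$
$$P_v(N'=\infty)\le L\,\big[E_uN_*+zP_u(w)E_uN''\big].$$
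Also $E_uN'\le2E_uN_*\le2/L$. For $(u,v)$ near $(u_0,v_0)$ it follows that
$$\frac{P_v(N'=\infty)}{E_uN'}\le L\Big[1-(1-z)\frac{P_u(w)L}2\Big]\le L\,[1-(1-z)\theta].$$

Apply Lemma II to $N'$ with $K>r$. Now $Z_n\ge1$ except when the unfinished run is $w$. In that case $Z_n=z$ and $H_n$ occurs. Thus $\bar Z\ge1-(1-z)\phi_T(u)$. Letting $T\to\infty$ and then $K\to\infty$ gives
$$1-(1-z)\liminf_T\phi_T(u)\le\frac{L(u,v)}{L(u,v_0)}\,[1-(1-z)\theta].$$
Let $v\uparrow v_0$ and divide by $1-z(u,v_0)>0$. This proves the assertion.

*Step 3: continuity at $u_0$.* Fix a positive integer $j$, and put $n_1=j\,t_T(c^0)$ and $n_2=rj\lceil T\rceil$. Consider the following event: during steps $n_1,\dots,n_1+n_2-1$, action $i$ is used at least $r$ times, and the last $r$ responses to it spell $w$. Let $F^u(x)$ be the probability of this event in $c^u$, starting from $x$.

We make three estimates.

(i) By the definition of $t_T$, the oscillation of $F^{u_0}$ is at most $2^{-j}$. Let $F_T$ be any one of its values.

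(ii) By the chain rule for relative entropy and Pinsker's inequality,
$$|F^u(x)-F^{u_0}(x)|^2\le\tfrac12\,I(u,u_0)\,E_x[U_{n_1+n_2}].$$
The expectation is taken in $c^u$, and $I$ is given by the same formula for either order of its arguments. Along a trajectory in $c^u$, the long run mean of this expectation is
$$(n_1+n_2)\pi_i(c^u)\le j(C+2r)\,T\pi_i(c^u).$$

(iii) Split the last $n_2$ steps into $r$ equal blocks. If action $i$ is used fewer than $r$ times, then some block contains no use of it. By (11), in $c^u$,
$$\big|\Pr[H_{t+n_1+n_2}]-EF^u(x_t)\big|\le r/j+o(1),$$
uniformly in $t$.

Combining these estimates and using Jensen's inequality, we get
$$\limsup_T|\phi_T(u)-F_T|\le2^{-j}+\frac rj+\sqrt{\frac{j(C+2r)\,I(u,u_0)}{2L(u,v_0)}}.$$
Choose $j$ large, and then choose $u_-<u_0<u_+$ close to $u_0$, so that the right side is below $\theta/3$ at both points. Since $F_T$ does not depend on $u$,
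$$\limsup_T|\phi_T(u_-)-\phi_T(u_+)|\le2\theta/3.$$
This contradicts Steps 1 and 2. ∎

## V. CONCLUSIONS

We have determined the best limiting accuracy of ε-optimal automata whose mean action probabilities forget the initial state in time $T$. In each regular environment, as $T\to\infty$, an inferior action must keep probability at least $(1-o(1))/(T\,L(c_i,c_*))$. One family of finite automata achieves this in all regular environments. For every family which does so, the state mixes more slowly than the mean, by an unbounded factor, in a dense set of environments.

The results are for binary responses and a fixed number of actions. The attaining automata keep an internal estimate, and they are ergodic in the mean in the wide sense only. Their parameters were chosen for the proof and not for practical use. The constant refers to the worst initial state. We have not determined the corresponding constant when recovery is required only on average, from the steady state of a previous environment.

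## REFERENCES

1. Thathachar, M.A.L., and Oommen, B.J., "Learning Automata Possessing Ergodicity of the Mean: The Two Action Case", Technical Report SCS-TR-24, Carleton University, 1983.

2. Narendra, K.S., and Thathachar, M.A.L., "Learning Automata -- A Survey", IEEE Trans. Syst. Man and Cybern., Vol. SMC-4, 1974, pp. 323-334.

3. Lakshmivarahan, S., "Learning Algorithms: Theory and Applications", Springer Verlag, New York, 1981.

4. Lai, T.L., and Robbins, H., "Asymptotically Efficient Adaptive Allocation Rules", Adv. Appl. Math., Vol. 6, 1985, pp. 4-22.

5. Garivier, A., and Moulines, E., "On Upper-Confidence Bound Policies for Non-Stationary Bandit Problems", arXiv:0805.3415, 2008.

6. Auer, P., Gajane, P., and Ortner, R., "Adaptively Tracking the Best Bandit Arm with an Unknown Number of Distribution Changes", Proc. Conference on Learning Theory, 2019.

7. Zhang, M., "Toward Optimal Switching Regret for Multi-Armed Bandits with Oblivious Adversary", arXiv:2609.13547, 2026.

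8. Lorden, G., "Nearly-Optimal Sequential Tests for Finitely Many Parameter Values", Ann. Statist., Vol. 5, 1977, pp. 1-21.

9. Lorden, G., "Procedures for Reacting to a Change in Distribution", Ann. Math. Statist., Vol. 42, 1971, pp. 1897-1908.

10. Page, E.S., "Continuous Inspection Schemes", Biometrika, Vol. 41, 1954, pp. 100-115.

11. Moustakides, G.V., "Optimal Stopping Times for Detecting Changes in Distributions", Ann. Statist., Vol. 14, 1986, pp. 1379-1387.

12. Banerjee, T., and Veeravalli, V.V., "Data-Efficient Quickest Change Detection in Minimax Settings", arXiv:1211.3729, 2012.

13. Feller, W., "An Introduction to Probability Theory and Its Applications", Vol. II, 2nd ed., Wiley, New York, 1971.
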